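# On efficient estimation of the misclassification error rate of linear rules under Kolmogorov asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the true error of a linear classifier can be estimated when the dimension is proportional to the sample size. The two populations are Gaussian, with bounded means and a common covariance matrix, known or unknown, whose eigenvalues are bounded above and below. The classification rule is arbitrary subject to three stability conditions. We find the local minimax mean squared error with its exact constant. We then show that a single estimator attains this bound at all parameter values if and only if the discriminant vector is asymptotically a function of the sufficient statistic. In that case the normal-smoothed leave-one-out estimator of Lachenbruch and Mickey attains it. With unknown covariance, this estimator is therefore efficient for regularized, diagonal and soft-thresholded discriminant analysis, and for Fisher's rule when $\lim p/n<1$. Ridge logistic regression without intercept has no efficient error estimator. Ordinary leave-one-out is not efficient for any rule in the class.

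*AMS (2020) subject classification.* Primary 62H30; Secondary 62C20, 62F12.

*Keywords and phrases.* Double asymptotics, error estimation, leave-one-out, local asymptotic minimaxity, smoothing, sufficiency, true error.

## 1 Introduction

*1.1. Error estimation and smoothing.* A designed classifier is of little use without an estimate of its true error, the probability that it misclassifies a new observation. Lachenbruch and Mickey (1968) compared several estimates for linear discriminant analysis (LDA). Among them were leave-one-out and a variant, their $\bar U$ method, that fits normal distributions to the held-out scores. Glick (1978) and Snapinn and Knoke (1985) reduced the variance of resubstitution by smoothing the error count.

When the dimension $p$ is comparable to the sample size $n$, these estimators are studied under the Kolmogorov conditions, in which $p/n$ has a positive limit. Zollanvari, Braga-Neto and Dougherty (2011) obtained moments of resubstitution and leave-one-out in this regime. Zollanvari and Genton (2013) found the smoothing that makes resubstitution asymptotically unbiased for LDA with known covariance. Their stated goal was the construction of accurate error estimators in high dimensions. They left open the effect of estimating the smoothing parameter, the case of unknown covariance, and other classifiers.

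Later work produced estimators for particular rules; see Zollanvari and Dougherty (2015), Tonda, Nakagawa and Wakaki (2017), Nakagawa (2018) and, for logistic regression, Park and Lee (2026).

*1.2. Why a lower bound?* Comparing estimators does not tell us whether a better one exists. In fixed dimension, that question is answered by the local asymptotic minimax theorem (Hájek, 1972). Its extensions by Janková and van de Geer (2018) and Koltchinskii and Zhilova (2021) establish efficiency under sparsity or for $p\le n^\alpha$ with $\alpha<1$. In those settings the efficient estimator is asymptotically linear in the observations. Under the Kolmogorov conditions, interactions of every fixed order can contribute to the leading variance, and the first-order information bound misses them.

The closest work we know is the following. Zhang (2005) gave information bounds for sums that involve both observations and parameters, including loss estimation for coordinatewise procedures. Bellec and Zhang (2021) computed the mean squared error of Stein's unbiased risk estimate for general procedures. Dalton and Dougherty (2011) derived error estimators that are optimal for a given prior. None of these gives a sharp frequentist bound for a general classification rule in the proportional regime.

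*1.3. Why does the rule matter?* We consider Gaussian populations with bounded parameters, and linear rules that satisfy the stability conditions of Section 2.3. For these we prove three results.

1. The local minimax mean squared error is $E\{E(\hat\epsilon_s-\epsilon\mid T)\}^2$ to first order (Theorem 3.3). Here $\epsilon$ is the true error, $\hat\epsilon_s$ is the pooled-variance form of the Lachenbruch–Mickey estimator, and $T$ is the sufficient statistic.
2. Some estimator attains this bound everywhere if and only if the discriminant vector is asymptotically a function of $T$. In that case $\hat\epsilon_s$ attains it (Theorem 3.4).
3. Ordinary leave-one-out is not efficient for any of these rules (Theorem 3.5).

The second result separates discriminant analysis from logistic regression. For the latter, the bound can be approached near each parameter value, but no single estimator attains it throughout any neighborhood.

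*1.4. Why Gaussian populations?* Normality gives us a sufficient statistic and lets us move polynomials in the sampling noise onto the parameter by integration by parts. This produces a prior, supported in an arbitrarily small neighborhood, under which a given unbiased estimator is nearly Bayes.

Several ingredients are borrowed. Approximation by Bayes estimators goes back to Blyth (1951). The normality criteria below are versions of those of Nualart and Peccati (2005), Chatterjee (2009), and Nourdin, Peccati and Reinert (2009). Identity (3.3) is a Casimir identity from classical invariant theory (Howe, 1989).

*1.5. Organization of the paper.* Section 2 defines the rules and estimators. Section 3 proves a fundamental lower bound and derives the three results from it. Section 4 verifies the assumptions for several known rules. Section 5 treats optimally smoothed resubstitution and Stein's risk estimate, and Section 6 concludes.

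## 2 Linear rules, true error, and its estimators

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. The standard normal density and distribution function are $\phi$ and $\Phi$.

*2.1. Linear rules and their true error.* Let $X_1,\dots,X_n$ be independent, with $n_j$ of them from $\Pi_j=N(\mu_j,\Sigma)$, $j=0,1$. Let $j(i)$ be the class of $X_i$, and put $\theta=(\mu_0,\mu_1,\Sigma)$. The data matrix is
$$X=M+Zg,\qquad g^Tg=\Sigma,$$
where $M$ has rows $\mu_{j(i)}^T$ and $Z$ has independent standard normal rows $z_i^T$.

We treat two models together. If $\Sigma$ is known, the sufficient statistic is $T=(\bar X_0,\bar X_1)$. If it is unknown, $T=(\bar X_0,\bar X_1,S)$, where $S$ is the pooled scatter matrix divided by $n$. Write
$$E_TF=E(F\mid T),\qquad F^\circ=F-E_TF .$$
The conditional law of $X$ given $T$ does not depend on $\theta$.

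A linear rule computes $(w,c)$ from $X$ and assigns $x$ to $\Pi_0$ when $w^Tx+c>0$. Put $m_j=w^T\mu_j+c$ and $v=w^T\Sigma w$. For fixed known class probabilities $\alpha_0,\alpha_1>0$ and $w\ne0$, the true error is
$$\epsilon=f(m_0,m_1,v)=\alpha_0\Phi(-m_0/\sqrt v)+\alpha_1\Phi(m_1/\sqrt v).$$

*2.2. The leave-one-out estimator and its smoothed form.* A superscript $(i)$ denotes a design that does not use $X_i$. The held-out scores are $W_i=w^{(i)T}X_i+c^{(i)}$. Ordinary leave-one-out is
$$\hat\epsilon_l=\frac{\alpha_0}{n_0}\sum_{j(i)=0}1\{W_i\le0\}+\frac{\alpha_1}{n_1}\sum_{j(i)=1}1\{W_i>0\}.$$
Let $\hat m_j$ be the mean of the $W_i$ in class $j$. Put $\hat v=n^{-1}\sum_i(W_i-\hat m_{j(i)})^2$ if $\Sigma$ is unknown, and $\hat v=v$ if it is known. The smoothed leave-one-out estimator is
$$\hat\epsilon_s=f(\hat m_0,\hat m_1,\hat v),$$
with any value in $[0,1]$ when $\hat v=0$.

*2.3. Regular rules.* Throughout, $n\to\infty$ and $p/n_j\to J_j\in(0,\infty)$. For $K\ge1$, let $\Theta(K)$ be the set of parameters of the model with $|\mu_j|\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$.

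For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to every fixed $L^q$ norm, and $o_2(\cdot)$ refers to the $L^2$ norm. Bounds are uniform over $i$ and over each $\Theta(K)$.

A rule is *regular* if the following conditions hold. The first two are required of the full design and of each deleted design.

**(R1)** The map $X\mapsto(w,c)$ is weakly differentiable, with
$$|w|+|c|=O(1),\qquad \|\nabla(w,c)\|=O(n^{-1/2}).$$
Also $\Pr(|w|<c_K)=o(1/n)$ for some $c_K>0$.

**(R2)** Let $X'=M'+Z'g'$ be a second sample from the model, where the pairs of corresponding entries of $Z,Z'$ are independent bivariate normal with correlation $\rho$. Then
$$\lim_{t\to0}\limsup_n\ \sup E\{|w-w'|^2+|c-c'|^2+|\nabla w-\nabla w'|^2\}=0 .$$
The supremum is over parameters in $\Theta(K)$ and couplings for which $1-\rho$, $|\mu_j-\mu_j'|$ and $\|g-g'\|$ are at most $t$.

**(R3)** We have $|w-w^{(i)}|=o(1)$ and $|m_j-m_j^{(i)}|+|v-v^{(i)}|=o(n^{-1/2})$.

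These conditions do not require $w$ to be consistent for any vector, or to have any symmetry.

*2.4. Risk and efficiency.* The risk of an estimator splits as
$$R_n(\hat\epsilon,\theta):=nE_\theta(\hat\epsilon-\epsilon)^2=nE_\theta\{E_T(\hat\epsilon-\epsilon)\}^2+nE_\theta\{(\hat\epsilon-\epsilon)^\circ\}^2. \tag{2.1}$$
Define
$$B_n(\theta)=nE_\theta\{E_T(\hat\epsilon_s-\epsilon)\}^2,\qquad \iota_n(\theta)=E_\theta|w^\circ|^2 .$$
The quantity $\iota_n$ measures how far $w$ is from being a function of $T$. Let $\mathcal B(\theta^*,r)$ be the set of parameters of the model with
$$|\mu_0-\mu_0^*|+|\mu_1-\mu_1^*|+\|\Sigma-\Sigma_*\|\le r .$$

We call $\hat\epsilon$ *efficient* if $\limsup_n\sup_{\Theta(K)}\{R_n(\hat\epsilon,\theta)-B_n(\theta)\}\le0$ for every $K$. Section 3.3 shows that this is the same as local asymptotic minimaxity along every parameter sequence that stays in some $\Theta(K)$.

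## 3 Novel results

*3.1. The fundamental lower bound.* Fix centers $\theta^*=\theta_n^*\in\Theta(K)$ and a radius $0<r\le1/(2K)$. Write $\mathcal B=\mathcal B(\theta^*,r)\subset\Theta(2K)$.

We begin with a Gaussian prior. Let $y=(y_0,y_1,Y)$ consist of two $p$-vectors and a $p\times p$ matrix, all standard normal and independent of each other and of $Z$. Put
$$\mu_j=\mu_j^*+\tau\Sigma_*^{1/2}y_j/\sqrt{n_j},\qquad g=\tilde g\,\Sigma_*^{1/2},\qquad \tilde g=I+\tau Y/\sqrt n. \tag{3.1}$$
If $\Sigma$ is known, omit $Y$ and set $\tilde g=I$.

For a large constant $C_0$, the variable $s(y)=(|y_0|+|y_1|+\|Y\|)/\sqrt n$ is below $C_0$ except with exponentially small probability. Define the cutoff
$$\chi=\min\{1,(C_0+1-s(y))_+\},\qquad |\nabla\chi|\le2/\sqrt n .$$
Take $\tau$ to be a small constant multiple of $r$, so that $\theta\in\mathcal B$ and $\|\tilde g-I\|\le1/2$ whenever $\chi>0$. All quantities are now functions of the standard normal vector $\omega=(y,Z)$.

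An orthogonal transformation of the rows turns $Z$ into the vectors $\xi_j=n_j^{-1/2}\sum_{j(i)=j}z_i$ and an $(n-2)\times p$ residual matrix $\zeta$. Observing $X$ is equivalent to observing
$$\tau y_0+\tilde g^T\xi_0,\qquad \tau y_1+\tilde g^T\xi_1,\qquad \zeta\tilde g. \tag{3.2}$$
If $\Sigma$ is unknown, $E_T$ averages over the rotations $\zeta\mapsto O\zeta$. If $\Sigma$ is known, it integrates out $\zeta$. We call $F$ *invariant* if $E_TF=F$.

We use standard facts about Hermite expansions (Nourdin and Peccati, 2012). A square-integrable function with values in a Euclidean space has an expansion
$$F=\sum_kF_k,\qquad F_k=\langle\Gamma_k,H_k(\omega)\rangle,\qquad \|F_k\|_2^2=k!\,|\Gamma_k|^2,$$
where $H_k$ is the Hermite tensor. The tensor $\Gamma_k$ has $k$ symmetric indices, and one more index for the value if $F$ is not scalar. We write $F^{\le D}$ and $F^{>D}$ for the truncations. The adjoint of $\partial_a$ is $\partial_a^*=\omega_a-\partial_a$, and $\nabla^*V=\sum_a\partial_a^*V_a$.

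Splitting the indices of a tensor $\Gamma$ into two nonempty groups produces a matrix. Let $[\Gamma]$ be the largest operator norm of these matrices, with $[\Gamma]=0$ if $\Gamma$ has fewer than two indices.

**Lemma 3.1.** *Let $F$ be vector-valued. The constants below do not depend on any dimension.*

*(a) We have $[\Gamma_k]^2\le C_kE\|\nabla F\|^2$.*

*(b) If $F$ is a polynomial of degree at most $D$, then $E\|\nabla F\|^4\le C_D\|F\|_2^3\max_k[\Gamma_k]$.*

*Proof.* (a) Test a splitting with unit tensors $A$ and $B$. Let $A$ carry the value index and $a$ other indices, and let $B$ carry the remaining $b=k-a\ge1$. Write $\omega=(\omega'+\omega'')/\sqrt2$ with independent standard normal $\omega',\omega''$. Since $k!\,\Gamma_k=E\nabla^kF$ in the weak sense, integration by parts gives
$$k!\langle\Gamma_k,A\otimes B\rangle=2^{(k-1)/2}E\big[\langle A,H_a(\omega')\rangle^T\,\nabla F(\omega)\,\langle B,H_{b-1}(\omega'')\rangle\big].$$
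The outer factors are independent, with second moments at most $a!$ and $(b-1)!$. Now apply the Cauchy–Schwarz inequality.

(b) We have $\|\nabla F\|^4\le\operatorname{tr}\{(\nabla F^T\nabla F)^2\}$. By the diagram formula, the expectation of the right side is a sum of at most $C_D$ complete contractions of four coefficient tensors, none contracted with itself. The first tensor shares an index with both the second and the fourth. Contracting the first two therefore gives a tensor of norm at most $[\Gamma]\,|\Gamma'|$. The remaining contractions are bounded by the product of the Euclidean norms. ∎

A *bounded polynomial* is a sequence of polynomials with bounded degree and bounded $L^2$ norm. By hypercontractivity, all its moments are bounded. A vector-valued bounded polynomial $V$ is *flat* if $E\|\nabla V\|^2\to0$. A scalar one is *quasi-linear* if its gradient is flat. By Lemma 3.1, each property is equivalent to $[\Gamma_k]\to0$ for every $k$. This has four consequences.

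**(P1)** Linear combinations, $E_T$, and projections onto given Hermite degrees in groups of variables preserve quasi-linearity. Indeed, they act by bounded sums or averages of contractions applied to each index. If $F$ is quasi-linear, then $\nabla^2F$ is flat, because merging two indices only removes splittings.

**(P2)** If a vector field $V$ is flat, then $\nabla^*V$ is quasi-linear. Its tensors are the symmetrizations of those of $V$.

**(P3)** Flatness is preserved by deterministic linear maps of bounded norm. It is also preserved by matrix multiplication with $Z/\sqrt n$, $Y/\sqrt n$ or their transposes. This follows from the product rule, since these matrices have operator norm $O(1)$ and are $n^{-1/2}$-Lipschitz.

**(P4)** If $V$ and $V'$ are flat, then $\operatorname{Var}(V\cdot V')\to0$ by the Poincaré inequality. Quasi-linear polynomials with convergent means and covariances are jointly asymptotically normal. To see this, write a centered linear combination as $F=\nabla^*V$ with $V=\sum_k\nabla F_k/k$. Then $E(Fe^{itF})=it\operatorname{Var}(F)Ee^{itF}+o(1)$, locally uniformly in $t$.

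The next lemma transfers an invariant polynomial to the parameter.

**Lemma 3.2.** *Every invariant quasi-linear $F$ can be written as*
$$F=G(y)+\nabla^*V+o_2(1),$$
*where $G$ is quasi-linear, $V$ is flat, and $V\cdot\nabla X=0$.*

*Proof.* By (P1) we may assume that $F$ has Hermite degree $k$ in $(\xi_0,\xi_1)$ and $l$ in $\zeta$. We use induction on $k+l$. If $k+l=0$, take $G=F$.

Suppose $k\ge1$. Let $V$ have the components
$$V_{\xi_j}=\nabla_{\xi_j}F/k,\qquad V_{y_j}=-\tilde g^TV_{\xi_j}/\tau,$$
and no others. This field is flat and leaves (3.2) unchanged. Its $\xi$ components contribute exactly $F$ to $\nabla^*V$. Its $y$ components contribute terms of degree $k+l-1$ in $Z$.

Suppose $k=0$ and $l\ge1$, which occurs only when $\Sigma$ is unknown. Write $\partial_{ia}=\partial/\partial\zeta_{ia}$ and set
$$\Lambda_{ab}=\frac1{l\sqrt n}\sum_i\partial_{ia}\partial_{ib}F,\qquad V_Z=Z\Lambda/\sqrt n,\qquad V_Y=-\Lambda\tilde g/\tau .$$
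The matrix $\Lambda$ is the image of $\nabla^2F$ under a linear map of norm at most one. Hence $V$ is flat by (P1) and (P3). It leaves $Z\tilde g$ unchanged, and therefore also $X$.

Multiplication by a coordinate equals $\partial^*+\partial$. Thus $\nabla^*V$ consists of terms of degree $l-2$ in $Z$, together with
$$\frac1{\sqrt n}\sum_{j=0}^1\langle\Lambda,H_2(\xi_j)\rangle+\frac1{ln}\sum_{i,i',a,b}\partial_{ia}^*\partial_{ib}^*\partial_{i'a}\partial_{i'b}F .$$
The first term is $o_2(1)$, since $\Lambda$ does not depend on $\xi$.

For the second term put $\mathcal K_{ii'}=\sum_a\partial^*_{ia}\partial_{i'a}$. The operators $\mathcal K_{ii'}-\mathcal K_{i'i}$ generate rotations of the rows of $\zeta$, so they annihilate $F$. Hence $\sum\mathcal K_{ii'}\mathcal K_{ii'}F=\sum\mathcal K_{ii'}\mathcal K_{i'i}F$. Moving all adjoints to the left gives
$$\sum\partial_{ia}^*\partial_{ib}^*\partial_{i'a}\partial_{i'b}F+lF=\sum\partial_{ia}^*\partial_{i'b}^*\partial_{i'a}\partial_{ib}F+(n-2)lF. \tag{3.3}$$
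The sum on the right is $\nabla^*\nabla^*$ applied to a rearrangement of the entries of $\nabla_\zeta^2F$. Its $L^2$ norm is therefore bounded, and the second term above is $F+o_2(1)$.

In both cases, $F-\nabla^*V$ equals its part of lower degree in $Z$, up to $o_2(1)$. That part is invariant by construction, and quasi-linear by (P1) and (P2). The induction hypothesis applies to it. ∎

Call an $L^2$-bounded sequence $e=e_n(\omega)$ *tame* if $E(e\mid y)=0$, every $e^{\le D}$ is quasi-linear, and
$$\lim_{D\to\infty}\limsup_n\|e^{>D}\|_2=0 .$$
The squares of a tame sequence are uniformly integrable, by hypercontractivity.

**Theorem 3.1.** *Let $L(\theta,X)$ be a real target and $U$ a statistic. Suppose that $\chi\sqrt n(U-L)=e+o_2(1)$ with $e$ tame. For an estimator $\hat L$ put*
$$\mathcal D_n(\theta)=nE_\theta\{E_T(\hat L-L)\}^2-nE_\theta\{E_T(U-L)\}^2 .$$
*Then $\liminf_n\sup_{\mathcal B}\mathcal D_n\ge0$ for every sequence of estimators.*

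*More precisely, let $\eta>0$. Every subsequence has a further subsequence on which there is a weight $A=\chi\psi(G)$ with $EA^2\to1$ and*
$$E\{A^2\mathcal D_n(\theta)\}\ge-4\eta^2-o(1) \tag{3.4}$$
*for all estimators. Here $G$ is a bounded polynomial in $y$, and $\psi$ is a fixed bounded function with bounded derivative.*

*Proof.* Replace $e$ by $E_Te$, which is tame by (P1). Choose $D$ with $\limsup_n\|e^{>D}\|_2\le\eta$. Lemma 3.2 gives
$$e^{\le D}=G+\nabla^*V+o_2(1),$$
and we may center $G$. Pass to a subsequence on which $EG^2\to\sigma^2$. Since $E(e^{\le D}\mid y)=0$,
$$E(V\cdot\nabla G)=E(G\,\nabla^*V)\to-\sigma^2 .$$
By (P4), $V\cdot\nabla G=-\sigma^2+o_2(1)$, and $G$ converges in law to $N(0,\sigma^2)$.

If $\sigma=0$, take $\psi=1$. Otherwise choose a probability density $q$ such that $\sqrt q$ is smooth with compact support and $\sigma^4\int q'^2/q\le\eta^2$. A dilation achieves this. Put $\psi=(q/\phi_\sigma)^{1/2}$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Then $x\psi-2\sigma^2\psi'=-\sigma^2\psi q'/q$. In both cases
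$$EA^2\to1,\qquad \limsup_n\|G\psi(G)-2\sigma^2\psi'(G)\|_2\le\eta. \tag{3.5}$$

Because $V\cdot\nabla X=0$, integration by parts against smooth compactly supported functions of $X$ gives $E\{\nabla^*(A^2V)\mid X\}=0$. For any statistic $h$ with $\|Ah\|_2<\infty$, it follows that
$$E(A^2h\,\nabla^*V)=2E(Ah\,V\cdot\nabla A).$$
Moreover $V\cdot\nabla A=-\sigma^2\chi\psi'(G)+o_2(1)$, since $|\nabla\chi|\le2/\sqrt n$. Together with (3.5), this gives
$$|E(A^2he^{\le D})|\le(\eta+o(1))\|Ah\|_2 .$$

We must also check that the weight does not enlarge the tail. For fixed $D'>D$, the polynomial $e^{\le D'}-e^{\le D}$ is quasi-linear and orthogonal to $G$. By (P4) the two are asymptotically independent, so
$$\limsup_n\|A(e^{\le D'}-e^{\le D})\|_2\le\eta .$$
Since $\psi$ is fixed and bounded, letting $D'\to\infty$ gives $\limsup_n\|Ae^{>D}\|_2\le\eta$.

Finally take $h=\sqrt nE_T(\hat L-U)$, which is a statistic. If $\|Ah\|_2=\infty$, there is nothing to prove. By uniform integrability, $A\sqrt nE_T(U-L)=Ae+o_2(1)$. Hence
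$$E(A^2\mathcal D_n)\ge\|Ah\|_2^2-2(2\eta+o(1))\|Ah\|_2\ge-4\eta^2-o(1).$$
This is (3.4). The first assertion follows because $A$ vanishes when $\theta\notin\mathcal B$ and $\eta$ is arbitrary. ∎

*3.2. The smoothed leave-one-out estimator.* Put $a_i=gw^{(i)}$, $x=(m_0,m_1,v)$ and $x_\theta=E_\theta x$. Let $(f_0,f_1,f_v)=\nabla f(x_\theta)$, with $f_v$ replaced by zero if $\Sigma$ is known.

**Theorem 3.2.** *For a regular rule, uniformly on $\Theta(K)$,*
$$\sqrt n(\hat\epsilon_s-\epsilon)=\frac1{\sqrt n}\sum_i\Big[\frac n{n_{j(i)}}f_{j(i)}\,a_i^Tz_i+f_v\{(a_i^Tz_i)^2-|a_i|^2\}\Big]+o_2(1). \tag{3.6}$$
*Under the prior (3.1), $\chi\sqrt n(\hat\epsilon_s-\epsilon)$ differs from a tame sequence by $o_2(1)$.*

*Proof.* For $k=1,2$ and bounded constants $b_i$, put
$$Q_i=b_i\chi\,a_i^{\otimes k},\qquad \mathcal S=n^{-1/2}\sum_i\langle Q_i,H_k(z_i)\rangle .$$
Note that $Q_i$ does not depend on $z_i$. We first show that $\mathcal S$ is tame.

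On $\{\chi>0\}$, the derivative of $X$ with respect to $\omega$ has norm at most $C(1+\|Z\|/\sqrt n)$. Also
$$da_i=\tau\,dY\,\Sigma_*^{1/2}w^{(i)}/\sqrt n+g\nabla w^{(i)}dX .$$
The rank of $\nabla Q_i$ is at most $p+1$. Thus (R1) gives the first two of the bounds
$$\|\nabla Q_i\|=O(n^{-1/2}),\qquad|\nabla Q_i|=O(1),\qquad \lim_D\limsup_n\max_i\sum_{m>D}m\|Q_{i,m}\|_2^2=0, \tag{3.7}$$
where $Q_{i,m}$ is the component of degree $m$.

For the third bound, let $\omega'$ have correlation $\rho$ with $\omega$. Except with exponentially small probability, both cutoffs are locally equal to one, and the means, the matrices $g$ and the derivatives of $X$ differ by at most $C\sqrt{1-\rho}$ in norm. By (R1), (R2) and Hölder's inequality,
$$E|\nabla Q_i(\omega)-\nabla Q_i(\omega')|^2=2\sum_mm(1-\rho^{m-1})\|Q_{i,m}\|_2^2$$
therefore tends to zero as $n\to\infty$ and then $\rho\to1$. This proves (3.7).

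A Hermite product of degree $m+k$ involves at most $m+k$ rows of $Z$. It can occur in the $i$th summand of $\mathcal S$ only if it involves $z_i$. By Cauchy–Schwarz,
$$\|\mathcal S_{m+k}\|_2^2\le k!\,(m+k)\,n^{-1}\sum_i\|Q_{i,m}\|_2^2. \tag{3.8}$$
So $\mathcal S$ is bounded in $L^2$ and has the required tail property. Clearly $E(\mathcal S\mid y)=0$.

Let $\Gamma_{i,m}$ be the tensor of $Q_{i,m}$, with its $k$ value indices placed in row $i$ of $Z$. The tensor of $\mathcal S_{m+k}$ is the symmetrization of $n^{-1/2}\sum_i\Gamma_{i,m}$. Consider a splitting of this sum.

- If the value indices stay together, the summands occupy orthogonal blocks on that side. The squared norm is at most $n^{-1}\sum_iC_mE\|\nabla Q_i\|^2=O(1/n)$, by Lemma 3.1(a).
- If they are separated, the matrix is block diagonal. Its norm is at most $n^{-1/2}\max_i|\Gamma_{i,m}|=O(n^{-1/2})$.

Hence $\mathcal S$ is tame. The same argument at fixed $\theta$, without $\chi$, gives (3.7), (3.8) and uniform integrability of $\mathcal S^2$, uniformly on $\Theta(K)$.

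We now linearize. Put $\tilde v=n^{-1}\sum_i(W_i-m_{j(i)})^2$, so that
$$\hat v=\tilde v-\sum_j(n_j/n)(\hat m_j-m_j)^2 .$$
If $\Sigma$ is known, put $\tilde v=\hat v=v$ instead. Since $W_i=m^{(i)}_{j(i)}+a_i^Tz_i$ and $|a_i|^2=v^{(i)}$, condition (R3) gives
$$\hat m_j-m_j=\frac1{n_j}\sum_{j(i)=j}a_i^Tz_i+o(n^{-1/2}),$$
and, when $\Sigma$ is unknown,
$$\tilde v-v=\frac1n\sum_i\{(a_i^Tz_i)^2-|a_i|^2\}+o(n^{-1/2}).$$

Let $u=(\hat m_0,\hat m_1,\tilde v)-x$. On $\{|w|\ge c_K\}$, Taylor's formula and the boundedness of $f$ give
$$|\hat\epsilon_s-\epsilon-\nabla f(x)\cdot u|\le C\min(|u|,|u|^2).$$
The complementary event has probability $o(1/n)$. The variables $n|u|^2$ are uniformly integrable, and $\|x-x_\theta\|_2=O(n^{-1/2})$ by the Poincaré inequality. These facts prove (3.6).

The Poincaré inequality in $\omega$ also gives $\operatorname{Var}(\chi x)=O(1/n)$. Under the prior, the coefficients in (3.6) can therefore be replaced by constants. After multiplication by $\chi$, the main term is then a sum of two tame sequences of the form $\mathcal S$. ∎

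*3.3. The local minimax risk.*

**Theorem 3.3.** *Let the rule be regular, $\theta_n^*\in\Theta(K)$, and $0<r\le1/(2K)$. Put*
$$\Delta_n(r)=\inf_{\hat\epsilon}\sup_{\theta\in\mathcal B(\theta_n^*,r)}\{R_n(\hat\epsilon,\theta)-B_n(\theta)\}.$$
*There are constants $c_1,c_2>0$, not depending on $r$, such that*
$$c_1r^2\liminf_n\inf_{\mathcal B(\theta_n^*,r)}\iota_n\ \le\ \liminf_n\Delta_n(r)\ \le\ \limsup_n\Delta_n(r)\ \le\ c_2r^2. \tag{3.9}$$
*Moreover,*
$$\lim_{r\to0}\limsup_n\Big|\inf_{\hat\epsilon}\sup_{\theta\in\mathcal B(\theta_n^*,r)}R_n(\hat\epsilon,\theta)-B_n(\theta_n^*)\Big|=0. \tag{3.10}$$

*Proof.* In the formula for $\epsilon$, modify $f$ for small $v$ so that it has bounded first and second derivatives. By (R1), this changes $\sqrt n\,\epsilon$ by $o_2(1)$.

*Upper bound.* Let $\epsilon^*(X)$ be the error of the designed classifier evaluated at $\theta^*$. Take
$$\hat\epsilon=E_T\hat\epsilon_s+(\epsilon^*)^\circ .$$
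By (2.1), its risk is at most $B_n(\theta)+n\operatorname{Var}_\theta(\epsilon^*-\epsilon)+o(1)$. For $\theta\in\mathcal B$, the gradient of $\epsilon^*-\epsilon$ in $(w,c)$ has norm at most $Cr(1+|w|)^3$. Condition (R1) and the Poincaré inequality bound the variance term by $c_2r^2$.

*Lower bound.* We may assume $0\le\hat\epsilon\le1$. By Theorem 3.2, Theorem 3.1 applies with $U=\hat\epsilon_s$ and $L=\epsilon$. Thus (2.1) gives $\liminf_n\Delta_n\ge0$.

Suppose now that $\liminf_n\inf_{\mathcal B}\iota_n>0$. Let $A$ be the weight in (3.4), and put $F=\sqrt n(\epsilon-\hat\epsilon)^\circ$. It suffices to prove
$$E(A^2F^2)\ge c_1r^2E\{A^2\iota_n(\theta)\}-o(1), \tag{3.11}$$
with $c_1$ independent of $\eta$. We use the argument behind the van Trees inequality (Gill and Levit, 1995).

By (3.2), given $(X,Y,y_1)$ the vector $y_0$ is normal with precision matrix $P=I+\tau^2(\tilde g^T\tilde g)^{-1}$. This matrix is bounded where $\chi>0$. Let $\partial$ denote differentiation in $y_0$ along $b=\Sigma_*^{-1/2}w^\circ$, with $(X,Y,y_1)$ fixed. Let $-s$ be the derivative of the conditional log-density in that direction. Then $\partial s=b^TPb$, and integration by parts gives
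$$E(A^2\partial F)=E\{AF(As-2\partial A)\},\qquad E(A^2s^2)=E(A^2b^TPb)+2E(As\,\partial A). \tag{3.12}$$

For a fixed vector $a$, the Poincaré inequality gives
$$E_\theta(a^Tw^\circ)^2\le\operatorname{Var}_\theta(a^Tw)\le C|a|^2/n .$$
Since $\nabla_{y_0}A$ depends only on $y$ and is bounded in $L^2$, we get $\|\partial A\|_2\to0$. The second identity in (3.12) then gives
$$\|As-2\partial A\|_2^2\le CE(A^2\iota_n)+o(1).$$

The direction $b$ moves $\mu_0$ at velocity $\tau w^\circ/\sqrt{n_0}$, and the statistic $\hat\epsilon^\circ$ does not move. Since $x$ concentrates at $x_\theta$,
$$A\,\partial F=A\,\tau\sqrt{n/n_0}\;w^\circ\cdot\Big(\frac{\partial f}{\partial m_0}(x)\,w\Big)^{\!\circ}=A\,\tau\sqrt{n/n_0}\,f_0|w^\circ|^2+o_2(1).$$
The coefficient $f_0$ is negative and bounded away from zero on $\Theta(2K)$. Cauchy–Schwarz in the first identity of (3.12) proves (3.11), and hence (3.9).

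*Continuity.* Couple two parameter values through the same $Z$, with $g=\Sigma^{1/2}$. Then $E_T$ is the same operator at both. By (R1) and (R2), nearby parameters give nearby coefficients in (3.6), and values of $w$ and $a_i^{\otimes k}$ that are close in $L^2$. Inequality (3.8) controls the difference at bounded degrees, and (3.7) controls the tails. Therefore
$$\lim_{r\to0}\limsup_n\sup_{\theta\in\mathcal B}\{|B_n(\theta)-B_n(\theta^*)|+|\iota_n(\theta)-\iota_n(\theta^*)|\}=0. \tag{3.13}$$
Together with (3.9), this proves (3.10). ∎

*3.4. Rules that have an efficient error estimator.* The estimator in the upper bound above depends on the center $\theta^*$. The next theorem says when that dependence can be removed.

**Theorem 3.4.** *Let the rule be regular and $\theta_n\in\Theta(K)$.*

*(a) If $\iota_n(\theta_n)\to0$, then $R_n(\hat\epsilon_s,\theta_n)-B_n(\theta_n)\to0$.*

*(b) If $\liminf_n\iota_n(\theta_n)>0$, then for every $r>0$ and every sequence of estimators,*
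$$\liminf_n\sup_{\theta\in\mathcal B(\theta_n,r)}\{R_n(\hat\epsilon,\theta)-B_n(\theta)\}>0 .$$

*Consequently, the following are equivalent:*

1. *An efficient estimator exists.*
2. *The estimator $\hat\epsilon_s$ is efficient.*
3. *For every $K$, $\sup_{\Theta(K)}E_\theta|w-E(w\mid T)|^2\to0$.*

*Proof.* (a) By (2.1), we must show that the sum in (3.6) is within $o_2(1)$ of an invariant function. By (3.7) and (3.8), we may truncate $a_i^{\otimes k}$ at a fixed degree $D$.

Write $\nabla_i$ for the gradient in $z_i$. If $Q_i$ does not depend on $z_i$, then $\langle Q_i,H_k(z_i)\rangle=(\nabla_i^*)^kQ_i$. For arbitrary polynomials $Q_i$ of degree at most $D$,
$$\Big\|n^{-1/2}\sum_i(\nabla_i^*)^kQ_i\Big\|_2^2\le C_D\,n^{-1}\sum_i\|Q_i\|_2^2,$$
because symmetrization does not increase the norm of a tensor.

By (R3) and the hypothesis, $a_i^{\otimes k}=(gE_Tw)^{\otimes k}+o_2(1)$. We may therefore replace all the truncated $a_i^{\otimes k}$ by one invariant polynomial $Q$.

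For $k=1$, the sum over class $j$ becomes $\sqrt{n_j}\,\nabla_{\xi_j}^*Q$, which is invariant. For $k=2$, which occurs only when $\Sigma$ is unknown, the sum becomes $\sum_i(\nabla_i^*)^2Q$. This is invariant because the operator commutes with all rotations of the rows.

(b) By (3.13), $\liminf_n\inf_{\mathcal B(\theta_n,r)}\iota_n>0$ for small $r$. Apply (3.9), and note that enlarging $r$ only increases the supremum.

Part (a) shows that 3 implies 2, and 2 trivially implies 1. Part (b), applied along a subsequence, shows that 1 implies 3. ∎

*3.5. The leave-one-out error estimator.* Let $t_j$ be the value of $m_j/\sqrt v$ at $x_\theta$, and put
$$\kappa_n(\theta)=\sum_{j=0}^1\alpha_j^2\frac n{n_j}\Big\{\Phi(t_j)\Phi(-t_j)-\phi(t_j)^2\Big(1+\frac{t_j^2}2\Big)\Big\}.$$
The term in braces is the variance that $1\{z\le t_j\}$ carries in Hermite degrees three and above. Hence $\kappa_n$ is bounded away from zero on $\Theta(K)$.

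**Theorem 3.5.** *There is no regular rule for which $\hat\epsilon_l$ is efficient. If the equivalent conditions of Theorem 3.4 hold, then for every ball $\mathcal B$ as in Section 3.1,*
$$\liminf_n\sup_{\mathcal B}\{R_n(\hat\epsilon_l,\theta)-B_n(\theta)\}\ge\liminf_n\inf_{\mathcal B}\kappa_n>0 .$$

*Proof.* By Theorem 3.4 it suffices to prove the second assertion. Put $e=\sqrt n(\hat\epsilon_l-\epsilon)$. By (2.1) and Theorem 3.1, it is enough to show $E_\theta(e^\circ)^2\ge\kappa_n(\theta)-o(1)$ uniformly. We work at fixed $\theta$.

Let $P_i$ project onto the Hermite products of degree at least three in $z_i$. We claim that every invariant polynomial $Q$ of degree at most $D$ satisfies
$$\sum_i\|P_iQ\|_2^2\le C_D\|Q\|_2^2/n. \tag{3.14}$$
Indeed, $\|P_iQ\|_2^2\le E|\nabla_i^3Q|^2=\mathcal Q(u_i^{\otimes3})$. Here $u_i$ is the $i$th coordinate vector of $\mathbb R^n$, and $\mathcal Q$ is a nonnegative quadratic form with trace $E|\nabla^3Q|^2\le C_D\|Q\|_2^2$.

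By invariance, $u_i$ may be replaced by $b_0+b_1$, where $b_0$ is fixed with $|b_0|=n_{j(i)}^{-1/2}$, and $b_1$ is uniform on a sphere of radius below one in dimension $n-2$. The moments of the sphere give $E\langle\Gamma,b_1^{\otimes k}\rangle^2\le Cn^{-\lceil k/2\rceil}|\Gamma|^2$ for $k\le3$. Hence
$$E\langle\Gamma,(b_0+b_1)^{\otimes3}\rangle^2\le C|\Gamma|^2/n^2 .$$
Summing over $i$ proves (3.14).

By (R1) and (R3), $e=n^{-1/2}\sum_i\ell_i+o_2(1)$. Here $\ell_i$ is $\alpha_{j(i)}n/n_{j(i)}$ times the $i$th error indicator, centered given the other rows. Expand $\ell_i$ in Hermite tensors of $z_i$. Since $m_j^{(i)}$ and $v^{(i)}$ concentrate, the $k$th coefficient is a deterministic multiple of $a_i^{\otimes k}$, up to $o_2(1)$. It is therefore within $o_2(1)$ of an invariant function. On polynomials of degree at most $D$ we have $\sum_iP_i\preceq DI$, so (3.14) gives
$$\max_i\sum_{i'\ne i}\|P_{i'}\ell_i^{\le D}\|_2^2\to0. \tag{3.15}$$

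Set $F_i=P_i\ell_i^{\le D}$ and $F=n^{-1/2}\sum_iF_i$. Let $P_i'$ project onto the Hermite products that involve $z_i$. For $i\ne i'$,
$$E(\ell_iF_{i'})=E\{(P_{i'}\ell_i^{\le D})(P_i'F_{i'})\},\qquad \sum_i\|P_i'F_{i'}\|_2^2\le D\|F_{i'}\|_2^2 .$$
By Cauchy–Schwarz and (3.15), the terms with $i\ne i'$ contribute $o(1)$ to $E(eF)$. The same argument applies to $EF^2$. Thus both equal $n^{-1}\sum_i\|F_i\|_2^2+o(1)$.

Next, by (3.14),
$$\|E_TF\|_2^2=n^{-1/2}\sum_iE(F_i\,P_iE_TF)\to0 .$$
The argument for (3.8) shows that $e^{\le D}$ is bounded in $L^2$. Hence $E(e^\circ F)=E(eF)+o(1)$, and
$$E(e^\circ)^2\ge2E(e^\circ F)-EF^2=n^{-1}\sum_i\|F_i\|_2^2+o(1).$$

Finally, $E|\nabla a_i^{\otimes k}|^2$ is bounded for each $k$, so truncation at a large degree removes uniformly little of each coefficient. The last average therefore comes arbitrarily close to $\kappa_n(\theta)$ as $n\to\infty$ and then $D\to\infty$. ∎

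## 4 Application to several known rules

In each example, the deleted design omits the contribution of $X_i$ and keeps the tuning constants unchanged. Under the coupling in (R2), $\|X-X'\|/\sqrt n=O(\sqrt t)$.

To check (R3) we prove
$$w-w^{(i)}=\beta_iM_iX_i/n+o(n^{-1/2}), \tag{4.1}$$
where $\beta_i=O(1)$ is a scalar, $\|M_i\|=O(1)$, and $M_i$ is independent of $X_i$. This implies $|w-w^{(i)}|=O(n^{-1/2})$ and $w^TX_i=O(1)$. It also implies $b^T(w-w^{(i)})=o(n^{-1/2})$ for every $b=O(1)$ independent of $X_i$. Taking $b$ to be $\mu_j$, $\Sigma w^{(i)}$ and the deleted class means gives (R3) for the intercepts used below.

*4.1. Discriminant analysis.* Put $d=\bar X_0-\bar X_1$ and $c=-w^T(\bar X_0+\bar X_1)/2$.

**Theorem 4.1.** *The following rules are regular.*

*(a) The rule $w=(A_n+aS+b\operatorname{diag}S)^{-1}d$, where $a,b\ge0$ are fixed and $A_n\succeq0$ is deterministic with bounded norm. We assume that $A_n^{-1}$ is bounded, or that $b>0$, or that $a>0$ and $\lim p/n<1$.*

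*(b) The rule $w_k=\operatorname{sign}(d_k)(|d_k|-\lambda/\sqrt n)_+$, for fixed $\lambda>0$.*

*If $\Sigma$ is unknown, $\hat\epsilon_s$ is efficient for all these rules. If $\Sigma$ is known, it is efficient for (b), and for (a) with $a=b=0$.*

*Proof.* (a) Let $N$ be the matrix being inverted. Standard tail bounds for chi-square variables and extreme Wishart eigenvalues give $\|N\|+\|N^{-1}\|=O(1)$. They also bound $|w|\ge|d|/\|N\|$ from below, except with exponentially small probability.

A perturbation $\dot X$ gives
$$\dot w=N^{-1}(\dot d-\dot Nw),\qquad |\dot d|+|\dot N|\le O(n^{-1/2})|\dot X|,$$
which proves (R1). The same formula gives $|w-w'|+|c-c'|=O(\sqrt t)$ and $\|\nabla w-\nabla w'\|=O(\sqrt{t/n})$. The last difference has rank at most $p$, so (R2) follows.

Put $u=X_i-\bar X^{(i)}_{j(i)}$. Adding $X_i$ changes $d$ by $\pm u/n_{j(i)}$ and $S$ by $(1-1/n_{j(i)})uu^T/n$. The change in $\operatorname{diag}S$ has norm $O(n^{-1}\log n)$. The Sherman–Morrison formula now gives (4.1) with $M_i=(N^{(i)})^{-1}$, because $u^Tw^{(i)}=O(1)$.

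(b) The map $X\mapsto w$ is $Cn^{-1/2}$-Lipschitz. Each $\sqrt n\,d_k$ is normal with variance bounded below, so $E|w|^2$ is bounded below. Gaussian concentration proves (R1).

For (R2), $E|d-d'|^2\le Ct$, which controls $w-w'$ and $c-c'$. The quantity $|\nabla w-\nabla w'|^2$ is $1/n_0+1/n_1$ times the number of coordinates that are active in exactly one sample. For such a coordinate, either $\sqrt n|d_k-d_k'|>t^{1/3}$, or $\sqrt n\,d_k$ is within $t^{1/3}$ of $\pm\lambda$. The expected number of each kind is $O(nt^{1/3})$.

For (4.1), take $M_i$ to be the diagonal matrix that marks the active coordinates of $w^{(i)}$. The error of linearization in coordinate $k$ is at most $C|u_k|/n$. It vanishes unless a threshold is crossed, which has conditional probability at most $C|u_k|/\sqrt n$ given $u_k$. Its $L^q$ norm is thus $O(n^{-1-1/(2q)})$. By Minkowski's inequality the whole remainder is $o(n^{-1/2})$.

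In the stated cases $\iota_n=0$, so Theorem 3.4 gives efficiency. ∎

*4.2. Logistic regression.* Put $x_i=(-1)^{j(i)}X_i$ and $\ell(s)=\log(1+e^{-s})$. For fixed $\lambda>0$, let $c=0$ and let $w$ minimize
$$n^{-1}\sum_i\ell(x_i^Tw)+\lambda|w|^2/2 .$$
The deletion argument below follows El Karoui et al. (2013) and Sur and Candès (2019).

**Theorem 4.2.** *This rule is regular, and $\liminf_n\inf_{\Theta(K)}\iota_n>0$ in both models. Hence no estimator of its true error attains $B_n$ throughout any ball of fixed radius.*

*Proof.* In this proof $X$ has rows $x_i^T$. Put $\pi=-\ell'$, and let $\boldsymbol\pi$ have entries $\pi(x_i^Tw)$. Let $\Omega=\operatorname{diag}\{\ell''(x_i^Tw)\}$ and $N=\lambda I+X^T\Omega X/n$. Differentiating the stationarity equation gives
$$\dot w=N^{-1}(\dot X^T\boldsymbol\pi-X^T\Omega\dot Xw)/n. \tag{4.2}$$
Comparing the objective and its gradient with their values at zero gives
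$$\frac{|\bar x|}{2\lambda+\|X\|^2/(2n)}\le|w|\le\Big(\frac{2\log2}\lambda\Big)^{1/2}.$$
Since $\bar x$ is normal with covariance $\Sigma/n$, (R1) follows.

In (R2), strong convexity gives $|w-w'|=O(\sqrt t)$. Hence $|\boldsymbol\pi-\boldsymbol\pi'|$, $|\Omega-\Omega'|$ and $|N^{-1}-N'^{-1}|$ are $O(\sqrt{nt})$. The two parts of the Jacobian in (4.2) are $\boldsymbol\pi\otimes N^{-1}/n$ and $(N^{-1}X^T\Omega)\otimes w/n$. Each changes by $O(\sqrt t)$ in Frobenius norm, which proves (R2).

Let $N_i$ be the Hessian of the deleted objective at $w^{(i)}$, and put $b=\pi(x_i^Tw)N_i^{-1}x_i/n$. By independence, $x_k^Tb=O(n^{-1/2})$ for $k\ne i$. The gradient of the deleted objective at $w$ equals $N_ib$. Its gradient at $w^{(i)}+b$ differs from $N_ib$ by at most
$$C\frac{\|X\|}n\Big\{\sum_{k\ne i}(x_k^Tb)^4\Big\}^{1/2}=O(1/n).$$
Strong convexity gives $w-w^{(i)}=b+O(1/n)$, which is (4.1).

It remains to bound $\iota_n$ from below. Conditioning on less increases $\iota_n$, so we may take $\Sigma$ unknown. Suppose $\iota_n(\theta_n)\to0$ along a subsequence, and take $i$ in class 0. We pass to further subsequences as needed.

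By exchangeability, $E(x_i^Tw^\circ)^2\le E(\|X\|^2|w^\circ|^2)/n_0\to0$. Put $u=E_Tw$. Given $T$, the score $x_i^Tu$ is distributed as
$$\bar X_0^Tu+\{n(1-1/n_0)\,u^TSu\}^{1/2}\,\upsilon,$$
where $\upsilon$ is one coordinate of a uniform unit vector in $\mathbb R^{n-2}$. The variables $\bar X_0^Tu$ and $u^TSu$ are within $o_2(1)$ of $\bar X_0^Tw$ and $w^TSw$, which concentrate by (R1). Thus $x_i^Tw$ has a normal limit, possibly degenerate. The held-out score $x_i^Tw^{(i)}$ has a nondegenerate normal limit.

On the other hand, the deletion formula gives
$$x_i^Tw-q_n\pi(x_i^Tw)=x_i^Tw^{(i)}+o(1),\qquad q_n=\operatorname{tr}(\Sigma N_i^{-1})/n .$$
By (4.2), $|\dot N_i|\le O(1)|\dot X|$, so $|\nabla q_n|=O(n^{-1/2})$. Hence $q_n$ converges in probability to a constant $q$, and $q>0$ because $\|N_i\|=O(1)$.

The continuous increasing map $s\mapsto s-q\pi(s)$ therefore carries a normal law to a nondegenerate normal law. Comparing quantiles shows that it is affine. But $\pi$ is not affine, which is a contradiction. The last assertion follows from Theorem 3.4(b). ∎

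## 5 Examples and discussion

*5.1. Optimally smoothed resubstitution.* Consider LDA with known covariance, so that we may take $\Sigma=I$ and $w=d$. Let $n_0=n_1$, $\alpha_0=\alpha_1$ and $|\mu_0-\mu_1|\to\delta>0$. Put
$$J=J_0+J_1,\qquad \nu=4/n,\qquad t=\frac{\delta^2}{2\sqrt{\delta^2+J}} .$$
With $u=d-(\mu_0-\mu_1)\sim N(0,\nu I)$, expansion (3.6) becomes
$$\sqrt n(\hat\epsilon_s-\epsilon)=-\frac{\sqrt n\,\phi(t)}{2\sqrt{\delta^2+J}}\,(u^Td-\nu p)+o_2(1). \tag{5.1}$$
Since $\operatorname{Var}(u^Td)=\nu|\mu_0-\mu_1|^2+2\nu^2p$, the local minimax risk converges to
$$B=\phi(t)^2\,\frac{\delta^2+2J}{\delta^2+J}.$$
For $\delta^2=4$ and $J=2$, we get $B\approx0.109$ and $\lim\kappa_n\approx0.055$. By Theorem 3.5, the local worst-case risk of ordinary leave-one-out is then at least about one and a half times the bound.

The smoothing parameter of Zollanvari and Genton (2013) satisfies $1+b_{\rm opt}^2=(\delta^2+J)^2/\delta^4$. Estimate it by substituting $\nu p$ for $J$ and $|d|^2-\nu p$ for $\delta^2$, with any convention on the exponentially rare event that the latter is not positive. Let $\hat\epsilon_{sr}$ be the resulting smoothed resubstitution estimator. The residuals are independent of $d$, so outside that event
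$$E_T\hat\epsilon_{sr}=\Phi\Big(-\frac{|d|^2-\nu p}{2|d|}\Big)+O(1/n).$$
This conditional mean has the expansion (5.1).

Given $T$, the estimator averages a smooth function over two samples of centered standard normal variables. Linearizing in their sample means gives
$$R_n(\hat\epsilon_{sr},\theta)\to B+\operatorname{Var}\gamma(z)-\{Ez\gamma(z)\}^2,\qquad \gamma(z)=\Phi\Big(-\frac{z+\sqrt{\delta^2+J}/2}{b_{\rm opt}}\Big),$$
where $z\sim N(0,1)$. The excess is positive because $\gamma$ is not affine. Thus estimated optimal smoothing has the optimal rate but not the optimal constant, and conditioning it on the class means attains the constant.

*5.2. Stein's unbiased risk estimate.* Theorem 3.1 is not restricted to error rates. Let $\Sigma=I$ be known, and let $\hat\mu(\bar X_0)$ satisfy the conditions imposed on $w$ in (R1) and (R2), except for the lower bound on $|w|$. Stein's (1981) estimate of the loss $L=|\hat\mu-\mu_0|^2$ is
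$$U=|\bar X_0-\hat\mu|^2+(2\operatorname{div}\hat\mu-p)/n_0 .$$

We have $\sqrt{n_0}(U-L)=\nabla^*V$, where the only nonzero component of $V$ is $V_{\xi_0}=\bar X_0+\mu_0-2\hat\mu$. The proof of (3.7) applies to $\chi V$. Lemma 3.1, (P2) and the bound $\|\nabla^*V_m\|_2^2\le(m+1)\|V_m\|_2^2$ then show that $\chi\nabla^*V$ is tame. By Theorem 3.1, no estimator of the loss lowers the mean squared error of $U$ by a fixed multiple of $1/n$ throughout a ball of fixed radius. No coordinatewise structure of $\hat\mu$ is needed.

*5.3. Discussion.* The obstruction in Theorem 3.4 does not occur in fixed dimension. There the derivative bound in (R1) and the Poincaré inequality give $\iota_n=O(p/n)\to0$. When $p$ is proportional to $n$, the component $w^\circ$ can have length of order one. Its contribution to the true error depends on the coordinate of the mean in a random direction, and the lower bound in (3.9) is the cost of not knowing that coordinate.

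The assumptions limit the scope of the results. Condition (R1) excludes discontinuous rules, such as hard feature selection. The advantage of $\hat\epsilon_s$ over the error count relies on normality and a common covariance matrix. We give no rate for the $o(1)$ terms.

## 6 Conclusion

For regular linear rules and Gaussian populations with bounded parameters, we found the exact local minimax risk of estimating the true error under the Kolmogorov conditions. If the discriminant vector is asymptotically determined by the sufficient statistic, the smoothed leave-one-out estimator attains this risk everywhere. If it is not, as in ridge logistic regression, no estimator does. For rules of the second kind, it remains to find the best trade-off of risk across parameter values.

## References

BELLEC, P.C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, **49**, 1864–1903.

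BLYTH, C.R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, **22**, 22–42.

CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, **143**, 1–40.

DALTON, L.A. and DOUGHERTY, E.R. (2011). Bayesian minimum mean-square error estimation for classification error, Part II: Linear classification of Gaussian models. *IEEE Trans. Signal Process.*, **59**, 130–144.

EL KAROUI, N., BEAN, D., BICKEL, P.J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, **110**, 14557–14562.

GILL, R.D. and LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

GLICK, N. (1978). Additive estimators for probabilities of correct classification. *Pattern Recognit.*, **10**, 211–222.

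HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **1**, 175–194.

HOWE, R. (1989). Remarks on classical invariant theory. *Trans. Amer. Math. Soc.*, **313**, 539–570.

JANKOVÁ, J. and VAN DE GEER, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.*, **46**, 2336–2359.

KOLTCHINSKII, V. and ZHILOVA, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.*, **49**, 2577–2610.

LACHENBRUCH, P. and MICKEY, M. (1968). Estimation of error rates in discriminant analysis. *Technometrics*, **10**, 1–11.

NAKAGAWA, T. (2018). Estimating the probabilities of misclassification using CV when the dimension and the sample sizes are large. *Hiroshima Math. J.*, **48**, 373–411.

NOURDIN, I. and PECCATI, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

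NOURDIN, I., PECCATI, G. and REINERT, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.*, **257**, 593–609.

NUALART, D. and PECCATI, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, **33**, 177–193.

PARK, S. and LEE, E.R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

SNAPINN, S. and KNOKE, J. (1985). An evaluation of smoothed classification error-rate estimators. *Technometrics*, **27**, 199–206.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

SUR, P. and CANDÈS, E.J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA*, **116**, 14516–14525.

TONDA, T., NAKAGAWA, T. and WAKAKI, H. (2017). EPMC estimation in discriminant analysis when the dimension and sample sizes are large. *Hiroshima Math. J.*, **47**, 43–62.

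ZHANG, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.*, **33**, 2022–2041.

ZOLLANVARI, A., BRAGA-NETO, U. and DOUGHERTY, E.R. (2011). Analytic study of performance of error estimators for linear discriminant analysis. *IEEE Trans. Signal Process.*, **59**, 4238–4255.

ZOLLANVARI, A. and DOUGHERTY, E.R. (2015). Generalized consistent error estimator of linear discriminant analysis. *IEEE Trans. Signal Process.*, **63**, 2804–2814.

ZOLLANVARI, A. and GENTON, M.G. (2013). On Kolmogorov asymptotics of estimators of the misclassification error rate in linear discriminant analysis. *Sankhyā A*, **75**, 300–326.
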